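# Adaptive Uniform Recovery of a Treated Response: Optimal Penalties under Weak Overlap and a Characterization for Every Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the cost of recovering a treated causal response in supremum norm when both its smoothness and the degree of overlap are unknown. The model assumes consistency, conditional exchangeability, a known bound on the response and on the treated conditional standard deviation, and Hölder smoothness $\beta$ no larger than a known $\bar\beta$. Suppose that the covariate density on $[0,1]^d$ is bounded below and that the propensity has a global tail of exponent $\gamma>1$. Then one estimator has expected supremum error of order

$$\left(\frac{\min\{\gamma,\log(\mathrm en)\}+(\bar\beta-\beta)\log n}{n}\right)^{\beta/(2\beta+d\gamma/(\gamma-1))},$$

uniformly in $n$, $\beta$ and $\gamma$. It is rate-minimax at $\bar\beta$, and no estimator with that property has a smaller order of risk at any $\beta$. If accuracy is required only with a fixed probability, the optimal common penalty over an interval of smoothness values replaces $(\bar\beta-\beta)\log n$ by $\log\log(\mathrm en)$. For arbitrary covariate distributions and propensities, we give necessary and sufficient conditions, up to constants, for accuracy targets to be attainable simultaneously over Hölder balls. One explicit family of estimators matches, up to constants, the worst-case performance of every competitor on all these balls.

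## 1 Introduction

This paper finds the optimal rates for estimating a treated causal response over a whole covariate cube when neither its smoothness nor the treatment design is known. Let $n$ be the sample size, $d$ the dimension, $\beta$ the smoothness and $\gamma$ the exponent of a global propensity tail. Put $D_\gamma=d\gamma/(\gamma-1)$.

The CausalSmith manuscript [CS, Theorem 1] shows that the pointwise and expected supremum minimax risks have order $n^{-\beta/(2\beta+D_\gamma)}$. That theorem requires a known $\beta>1$, sub-Gaussian residuals, a density bounded below and a compact range of $\gamma$. Its Remark 2 asks whether one estimator attains this rate over a rectangle of pairs $(\beta,\gamma)$, and which logarithmic penalty is unavoidable otherwise.

We answer both questions, assuming a known upper limit $\bar\beta$ for the smoothness and a known bound on the response and noise variance. The rate cannot be attained throughout a rectangle containing two smoothness values. Among estimators that are rate-minimax at $\bar\beta$, the optimal risk is obtained by replacing $1/n$ with

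$$\frac{\min\{\gamma,\log(\mathrm en)\}+(\bar\beta-\beta)\log n}{n}.$$

The constants are uniform over all $\beta\in(0,\bar\beta]$ and all $\gamma\in(1,\infty)$. The formula therefore also covers the passage to regular designs, where supremum-norm adaptation is free. Under a probability criterion, the penalty is an iterated logarithm.

The method applies to any covariate distribution and any propensity, including singular distributions and regions without treatment. We assign each accuracy level a *price*, an explicit sum over dyadic cells. Accuracy targets for several Hölder balls are jointly attainable, up to constants, exactly when their prices satisfy a summability condition.

The estimator distributes an error-probability budget across accuracy levels and uses treated counts to choose a mesh for each level. The converse shows that every competing estimator implicitly has such a budget, given by the distribution of its norm when the response is zero.

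Sections 2 and 3 describe earlier work and the model. Section 4 gives the construction and theorems, and Section 5 discusses their scope. The appendices contain the auxiliary bounds, the testing experiment and the proofs of the main results.

## 2 Related work

The closest result is [CS, Theorem 1]. We borrow four ingredients from that paper: equal weighting of cells in a polynomial fit, the ordered-mass bound, the radial propensity and the use of two-valued outcomes in the converse. Dorn [2025] identified the effective dimension $D_\gamma$. As reported in [CS, Section 2], Dorn also introduced count-based mesh selection and proved a logarithm-free probability bound under known smoothness, Gaussian outcomes and local anti-concentration.

For one-dimensional designs that vanish regularly at a point, Gaïffas [2005a, 2005b] obtains pointwise rates and their logarithmic adaptation cost. Gaïffas [2009] and Schmidt-Hieber and Zamolodtchikov [2024] study spatially weighted uniform losses under local regularity of the design. Antoniadis et al. [2014] treat integrated loss. Peng [2026] derives supremum-norm rates for least squares with a density bounded above and below. Our loss is the unweighted supremum, and Theorems 1 and 2 impose no condition on the design.

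For regular designs, the supremum rate is due to Stone [1982]. In white noise, adaptation is free in supremum norm and costly at a point [Lepski, 1990, 1991; Brown and Low, 1996]. A pointwise penalty that vanishes at the largest smoothness appears in Lepski and Spokoiny [1997]; see also Shihab and Habib [2026]. Cai and Low [2005] move between costly and free adaptation by changing the region over which loss is measured. Here that transition is caused by overlap. Iterated logarithms are familiar from adaptive testing [Spokoiny, 1996; Armstrong, 2015].

Several tools are standard. Successive clipping is a variant of Lepski's comparison method. Summable weights are a usual sufficient condition in model selection [Barron et al., 1999; Birgé, 2001]. The exponential bound for truncated means follows Catoni [2012]. The testing lemma combines the constrained-risk idea of Brown and Low with a second-moment bound for mixtures [Ingster and Suslina, 2003]. Our contribution is to show that a single summability condition is both necessary and sufficient for every design, and to derive the resulting weak-overlap penalties.

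## 3 Setup and assumptions

Let $\mathcal X=[0,1]^d$ and $\|g\|=\sup_{\mathcal X}|g|$. Write $|x|_\infty$ for the largest absolute coordinate, and set $\operatorname{clip}(y,b)=\max\{-b,\min\{b,y\}\}$. Fix $\bar\beta>0$ and $B>0$. Throughout, $n\ge1$, $0<\beta\le\bar\beta$ and $L>0$.

### 3.1 Sample and target

We observe independent copies $(X_s,A_s,Y_s)$, $s\le n$, of $(X,A,Y)\in\mathcal X\times\{0,1\}\times\mathbb R$. The potential outcomes are $Y(0)$ and $Y(1)$. The target $\mu$ is a designated continuous version of $\mathbb E[Y(1)\mid X=\cdot\,]$. If the observed law does not determine this version, it is part of the parameter. Estimators are required to have measurable losses.

A *design* $\mathsf D=(P_X,e)$ consists of any probability measure on $\mathcal X$ and any measurable propensity $e:\mathcal X\to[0,1]$. Its treated measure is $\nu(E)=\int_Ee\,dP_X$.

### 3.2 Smoothness and observational restrictions

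**Definition 1 (Hölder ball).** Put $m_\beta=\lceil\beta\rceil-1$. A function $g$ belongs to $\mathcal H^\beta(L)$ if its partial derivatives of orders $0,\dots,m_\beta$ extend continuously to $\mathcal X$, are bounded by $L$, and satisfy

$$|\partial^\alpha g(x)-\partial^\alpha g(x')|\le L|x-x'|_\infty^{\beta-m_\beta}\qquad(|\alpha|=m_\beta).$$

**Assumption 1 (Identification).** $Y=AY(1)+(1-A)Y(0)$, and $(Y(0),Y(1))\perp A\mid X$.

**Assumption 2 (Response and noise).** $\mu\in\mathcal H^\beta(L)$, $\|\mu\|\le B$, and $\operatorname{Var}(Y\mid A=1,X)\le B^2$.

These assumptions give, for $\nu$-almost every $x$,

$$\mathbb E[Y\mid A=1,X=x]=\mu(x),\qquad \mathbb E[Y^2\mid A=1,X=x]\le2B^2.\tag{1}$$

The next assumption is needed only for Theorems 3 and 4.

**Assumption 3 (Global tail).** For constants $0<c_f\le1\le C$ and $\gamma>1$, the law $P_X$ has a density at least $c_f$, and $P\{e(X)\le t\}\le Ct^{\gamma-1}$ for $t\in[0,1]$.

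### 3.3 Law classes and prices

**Definition 2 (Law classes).** The class $\mathcal P_{\mathsf D}(\beta,L)$ contains the laws with design $\mathsf D$ that satisfy Assumptions 1 and 2. Write

$$R_{\mathsf D}(T;\beta,L)=\sup_{P\in\mathcal P_{\mathsf D}(\beta,L)}\mathbb E_P\|T-\mu\|.$$

For $\|g\|\le B$, let $P_g$ be the law with design $\mathsf D$ under which $A,Y(0),Y(1)$ are independent given $X$, and

$$P_g\{Y(0)=\pm B\mid X\}=\tfrac12,\qquad P_g\{Y(1)=\pm B\mid X\}=\tfrac12\{1\pm g(X)/B\}.$$

The laws $P_g$ with $g\in\mathcal H^\beta(L)$ form the *two-valued subclass* $\mathcal P^\pm_{\mathsf D}(\beta,L)$. The null law $P_0$ belongs to all these subclasses.

For fixed $L,C,c_f$, taking unions over the designs in Assumption 3 defines $\mathcal P_{\beta,\gamma}$ and $\mathcal P^\pm_{\beta,\gamma}$.

For $\beta>1$, the class of [CS] lies between $\mathcal P^\pm_{\beta,\gamma}$ and $\mathcal P_{\beta,\gamma}$. Indeed, outcomes in $[-B,B]$ have sub-Gaussian variance proxy $B^2$ by Hoeffding's lemma, and that proxy bounds the variance. Our upper and lower bounds therefore both apply to that class.

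Let $\mathcal Q_j$ partition $\mathcal X$ into dyadic cells of side $2^{-j}$.

**Definition 3 (Price of accuracy).** For a finite measure $\omega$ and $r>0$, set $\Lambda_0(\omega,r)=0$ and

$$\Lambda_j(\omega,r)=\sum_{Q\in\mathcal Q_j}\exp\{-\omega(Q)r^2/B^2\}\qquad(j\ge1).$$

The price of accuracy $r$ on $\mathcal H^\beta(L)$ is

$$\pi(r;\beta,L)=\Lambda_{j(r)}(n\nu,r),\qquad j(r)=\min\{j\ge0:L2^{-j\beta}\le r\}.$$

## 4 Main results

### 4.1 Construction

Let $m=\lceil\bar\beta\rceil-1$, and let $j_0\ge1$ be the least integer with $J:=2^{j_0}\ge4dm^2$. Put

$$K_0=21d^mJ^{\bar\beta+d/2},\qquad r_i=B2^{-i},\qquad N(E)=\#\{s:A_s=1,\ X_s\in E\}.$$

If $N(Q)>0$, write $\bar p_Q$ for the average of a function $p$ over the treated covariates in $Q$. A *budget* is an array $w=(w_{ij})_{i\ge1,j\ge0}$ with entries in $[0,1/3]$ that is nonincreasing in $j$.

**Algorithm 1 (Budgeted estimator $\hat\mu_w$).**

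1. For each $i\ge1$, choose $\hat\jmath_i=\max\{j\ge0:\Lambda_j(N,2r_i)\le w_{ij}\}$.
2. If $\hat\jmath_i<j_0$, set $\hat f_i=0$. Otherwise, for $Q\in\mathcal Q_{\hat\jmath_i}$, let $y_Q$ be the average of $\operatorname{clip}(Y_s,B^2/(2r_i))$ over the treated observations in $Q$. On each block $S\in\mathcal Q_{\hat\jmath_i-j_0}$, let $\hat f_i$ be the polynomial $p$ of total degree at most $m$ minimizing $\sum_{Q\subset S}(y_Q-\bar p_Q)^2$.
3. Starting from $g_0=0$, define pointwise
$$g_i=g_{i-1}+\operatorname{clip}(\hat f_i-g_{i-1},3K_0r_i).$$
Output $\hat\mu_w=\operatorname{clip}(\lim_ig_i,B)$.

An empty cell contributes $1$ to $\Lambda_j$. Thus $\hat\jmath_i$ is finite and every cell used in step 2 is occupied. The fit is unique by Lemma 2, and the limit exists because $\sum_ir_i<\infty$. Once $4nr_i^2\le B^2$, we have $\hat\jmath_i=0$, so only $O(\log n)$ candidate fits are needed.

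For a positive nonincreasing sequence $(\tau_j)$, consider the budget

$$w_{ij}=\tfrac13\min\{1,\tau_j^2/r_i^2\}.\tag{2}$$

The *estimator anchored at* $(\beta_0,L_0)$, where $\beta_0\le\bar\beta$, uses (2) with $\tau_j=L_02^{-j\beta_0}$. It needs no knowledge of the design.

### 4.2 Recovery guarantees for every design

**Theorem 1 (Attainable accuracy).** There are constants $c,K>0$, depending only on $d$ and $\bar\beta$, such that the following hold for every $n$, $B$ and design $\mathsf D$.

**(i) (Sufficiency.)** Let $w$ be a budget. Suppose that levels $j_1,\dots,j_i$ satisfy $L2^{-j_l\beta}\le r_l$ and $\Lambda_{j_l}(n\nu,r_l)\le w_{lj_l}$ for $l\le i$. Then every $P\in\mathcal P_{\mathsf D}(\beta,L)$ satisfies

$$P\{\|\hat\mu_w-\mu\|>Kr_i\}\le3\sum_{l=1}^iw_{lj_l},\qquad \mathbb E_P\|\hat\mu_w-\mu\|\le K\Big(r_i+6\sum_{l=1}^ir_lw_{lj_l}\Big).$$

**(ii) (Necessity.)** Let $T$ be any estimator, possibly depending on $\mathsf D$. For $i\ge1$, put

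$$p_i=P_0\{3cr_i\le\|T\|\le5cr_i\}.$$

These events are disjoint. If $P\{\|T-\mu\|>cr_i\}\le1/4$ for all $P\in\mathcal P^\pm_{\mathsf D}(\beta,L)$, then $3\pi(r_i;\beta,L)\le p_i$.

**(iii) (Completeness.)** Given $T$, take $w_{ij}=p_i/3$. This single budget satisfies

$$\sup_{P\in\mathcal P_{\mathsf D}(\beta,L)}\mathbb E_PH\big(\|\hat\mu_w-\mu\|/K\big)\le5\sup_{P\in\mathcal P^\pm_{\mathsf D}(\beta,L)}\mathbb E_PH\big(\|T-\mu\|\big)$$

for all $\beta\le\bar\beta$, all $L>0$, and all nondecreasing left-continuous losses $H$ with $H(0)=0$.

Part (iii) covers every moment and every exceedance probability at once. Parts (i) and (ii) yield explicit tests of attainability.

**Corollary 1 (Summability criteria).** Fix a design and a nonempty set $\Theta$ of pairs $\theta=(\beta,L)$, with targets $\rho(\theta)>0$. Put

$$\Pi_i=\sup\{\pi(r_i;\theta):\theta\in\Theta,\ \rho(\theta)\le r_i\},\qquad\sup\emptyset=0.$$

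- **(Probability.)** Let $0<\delta\le1/4$. If $3\sum_{i\ge1}\Pi_i\le\delta$, then one estimator has $P\{\|T-\mu\|>K\rho(\theta)\}\le\delta$ for all $\theta\in\Theta$ and $P\in\mathcal P_{\mathsf D}(\theta)$. Otherwise, no estimator has this property with $\rho(\theta)/K$ in place of $K\rho(\theta)$.
- **(Expectation.)** If $3\sum_{i\ge1}r_i\Pi_i\le\inf_\Theta\rho$, then one estimator has $R_{\mathsf D}(T;\theta)\le K\rho(\theta)$ for all $\theta\in\Theta$. Otherwise, no estimator has $R_{\mathsf D}(T;\theta)\le\rho(\theta)/K$ for all $\theta\in\Theta$.

The budgets in these results depend on the design. That dependence can be removed if we ask for the minimax rate on one reference ball.

**Theorem 2 (One estimator for all designs).** Let $\hat\mu$ be anchored at $(\beta_0,L_0)$, and let $M\ge1$. There is $K_M$, depending only on $d,\bar\beta,M$, with the following property for every $n$ and every design. If

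$$R_{\mathsf D}(T;\beta_0,L_0)\le M\inf_{T'}R_{\mathsf D}(T';\beta_0,L_0),$$

then

$$R_{\mathsf D}(\hat\mu;\beta,L)\le K_MR_{\mathsf D}(T;\beta,L)\qquad(\beta\le\beta_0,\ L\ge L_0).$$

In particular, $\hat\mu$ is minimax at its anchor up to a constant, for every design.

### 4.3 Joint adaptation under a global tail

Fix $d,\bar\beta,B,L,C,c_f$, and define

$$\kappa_\gamma=\min\{\gamma,\log(\mathrm en)\},\qquad\psi_{\beta,\gamma}(t)=\min\{1,t/n\}^{\beta/(2\beta+D_\gamma)}.$$

The lower bounds cover two losses, denoted by $\|\cdot\|_*$. For the supremum norm, set $\kappa=\kappa_\gamma$. For absolute error at a fixed $x_0\in\mathcal X$, set $\kappa=1$. The positive constants below depend only on the fixed parameters and on their subscripts. In particular, they do not depend on $n,\beta,\beta_0,\gamma,\delta$ or $x_0$.

**Theorem 3 (Expected error).** Let $\gamma>1$ and $0<\beta\le\beta_0\le\bar\beta$.

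**(i) (Upper bound.)** The estimator anchored at $(\beta_0,B)$, whose inputs are the sample and $d,\bar\beta,\beta_0,B$, satisfies

$$\sup_{P\in\mathcal P_{\beta,\gamma}}\mathbb E_P\|\hat\mu-\mu\|\le K'\psi_{\beta,\gamma}\big(\kappa_\gamma+(\beta_0-\beta)\log n\big).$$

**(ii) (Minimax lower bound.)** Every estimator $T$ satisfies

$$\sup_{P\in\mathcal P^\pm_{\beta,\gamma}}\mathbb E_P\|T-\mu\|_*\ge c'\psi_{\beta,\gamma}(\kappa).$$

**(iii) (Cost of adaptation.)** If $\mathbb E_{P_0}\|T\|_*\le M\psi_{\beta_0,\gamma}(\kappa)$ for every design in Assumption 3, then

$$\sup_{P\in\mathcal P^\pm_{\beta,\gamma}}\mathbb E_P\|T-\mu\|_*\ge c'_M\psi_{\beta,\gamma}\big(\kappa+(\beta_0-\beta)\log n\big).$$

With $\beta_0=\beta$, the minimax supremum risk has order $\psi_{\beta,\gamma}(\kappa_\gamma)$. For bounded $\gamma$, this recovers the rates of [CS, Theorem 1] under a variance bound alone and for every $\beta>0$. For $\gamma\ge\log(\mathrm en)$, it has the order of Stone's rate $(\log n/n)^{\beta/(2\beta+d)}$.

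With $\beta_0=\bar\beta$, the hypothesis of (iii) holds for every estimator that is rate-minimax at $\bar\beta$. On bounded ranges of $\gamma$, the optimal penalty among these estimators is therefore

$$\{1+(\bar\beta-\beta)\log n\}^{\beta/(2\beta+D_\gamma)}$$

for both losses. This settles [CS, Remark 2]. Conceding a factor $n^{o(1)}$ at $\bar\beta$ does not remove the penalty at any fixed $\beta<\bar\beta$ and $\gamma$: apply (iii) with $\beta_0=(\beta+\bar\beta)/2$.

**Theorem 4 (Error in probability).** Let $0<\delta\le1/4$ and $t_\delta=\log\{\log(\mathrm en)/\delta\}$.

**(i) (Upper bound.)** With the constant budget $w_{ij}=\delta/\{3\log(\mathrm en)\}$, all $\beta\le\bar\beta$ and $\gamma>1$ satisfy

$$\sup_{P\in\mathcal P_{\beta,\gamma}}P\{\|\hat\mu_w-\mu\|>K'\psi_{\beta,\gamma}(\kappa_\gamma+t_\delta)\}\le\delta.$$

**(ii) (Lower bound.)** Let $0<\underline\beta<\bar\beta$ and $\gamma>1$. For every estimator $T$, there are $\beta\in[\underline\beta,\bar\beta]$ and $P\in\mathcal P^\pm_{\beta,\gamma}$ with

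$$P\{\|T-\mu\|_*>c'_{\underline\beta}\,\psi_{\beta,\gamma}(\kappa+t_\delta)\}>\delta.$$

### 4.4 Statistical explanation

An estimator that reliably finds bumps of height $r$ must sometimes report one when the response is zero. The price measures this probability. Reports of different dyadic heights are disjoint events, so their prices add.

Under expected loss, each report is weighted by its height. Retaining the fast rate for smooth responses then forces polynomially small prices, which costs $\log n$. Under a probability criterion, about $\log n$ heights share a fixed total probability, which costs $\log\log n$.

Under the least favorable global tail, the logarithm of the number of cells with nearly minimal treated mass has order at most $\kappa_\gamma$. This term is already present when smoothness is known. It absorbs the adaptation term once $\gamma$ is of order $\log n$.

## 5 Discussion

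Free adaptation in supremum norm depends on the design. Fix $\beta<\bar\beta$ and keep $\gamma_n$ bounded away from one. By Theorem 3, the minimax expected supremum rates at $\beta$ and $\bar\beta$ are jointly attainable if and only if $\liminf_n\gamma_n/\log n>0$.

### 5.1 Limitations and future work

All comparisons concern worst-case errors over isotropic Hölder balls and hold up to constants. The estimator needs $\bar\beta$ and $B$, and the same $B$ bounds both signal and noise. The pointwise lower bounds are matched here only on bounded ranges of $\gamma$. Sharp constants, anisotropic smoothness and an unknown noise scale are not treated.

# Appendices

## A Upper-bound lemmas

### A.1 Prices and deterministic conditioning

**Lemma 1 (Price inequalities).** The function $\Lambda_j(\omega,r)$ is nonincreasing in $r$, and:

- (a) $\Lambda_j(\omega,ur)\le\Lambda_j(\omega,r)^{u^2}$ for $u\ge1$;
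- (b) $\Lambda_{j-1}(\omega,r/\sqrt2)\le\Lambda_j(\omega,r)$ for $j\ge1$;
- (c) $\mathbb E\Lambda_j(N,2r)\le\Lambda_j(n\nu,r)^2$ for $r\le B/2$.

*Proof.* Part (a) is the inequality $\sum x_Q^{u^2}\le(\sum x_Q)^{u^2}$ for nonnegative $x_Q$. Part (b) holds because each cell has a child carrying at most half its mass.

For (c), put $x=4r^2/B^2\le1$. Since $N(Q)$ is binomial and $1-\mathrm e^{-x}\ge x/2$,

$$\mathbb E\,\mathrm e^{-xN(Q)}=\{1-\nu(Q)(1-\mathrm e^{-x})\}^n\le\exp\{-2n\nu(Q)r^2/B^2\}.$$

Sum over cells and apply (a). ∎

**Lemma 2 (Equal-cell stability).** Let $j\ge j_0$, and suppose that every cell in $\mathcal Q_j$ is occupied. For any numbers $(y_Q)$, the blockwise fit $\hat f$ in Algorithm 1 is unique. For $\mu\in\mathcal H^\beta(L)$,

$$\|\hat f-\mu\|\le\frac{K_0}7\big(L2^{-j\beta}+W\big),\qquad W=\max_Q|y_Q-\bar\mu_Q|.$$

*Proof.* 1. Markov's polynomial inequality states that a polynomial $q$ of degree at most $m$ on an interval of length $b$ satisfies $\sup|q'|\le2m^2b^{-1}\sup|q|$ [DeVore and Lorentz, 1993, Chapter 4].

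Apply it in each coordinate of a block $S$. A polynomial $p$ of degree at most $m$ then oscillates by at most $(2dm^2/J)\sup_S|p|\le\frac12\sup_S|p|$ on each closed cell. Taking a closed cell where $|p|$ is maximal gives

$$\sup_S|p|\le2\max_{Q\subset S}|\bar p_Q|.\tag{3}$$

Hence $p\mapsto(\bar p_Q)_{Q\subset S}$ is injective, and the fit is unique.

2. Let $p$ be the degree-$m_\beta$ Taylor polynomial of $\mu$ at the center of $S$. Then $\sup_S|\mu-p|\le\Delta:=d^mJ^{\bar\beta}L2^{-j\beta}$. Least squares is an orthogonal projection in $\mathbb R^{J^d}$, so (3) gives

$$\sup_S|\hat f-p|\le2\Big\{\sum_{Q\subset S}(y_Q-\bar p_Q)^2\Big\}^{1/2}\le2J^{d/2}(W+\Delta).$$

Adding $\Delta$ proves the bound. ∎

### A.2 The candidates and their combination

**Lemma 3 (One candidate).** If $L2^{-j\beta}\le r_i$ and $\Lambda_j(n\nu,r_i)\le w_{ij}$, then every $P\in\mathcal P_{\mathsf D}(\beta,L)$ satisfies

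$$P\{\|\hat f_i-\mu\|>K_0r_i\}\le3w_{ij}.$$

*Proof.* 1. For $j\ge1$, the hypothesis forces $w_{ij}>0$, and Lemma 1(c) gives

$$P\{\hat\jmath_i<j\}\le P\{\Lambda_j(N,2r_i)>w_{ij}\}\le\Lambda_j(n\nu,r_i)^2/w_{ij}\le w_{ij}.$$

For $j=0$, the event is empty.

2. Condition on all covariates and treatments, and suppose that $\hat\jmath_i\ge j$. If $\hat\jmath_i<j_0$, then

$$\|\hat f_i-\mu\|\le L\le J^{\bar\beta}L2^{-j\beta}\le K_0r_i.$$

Otherwise, put $\lambda=2r_i/B^2$. Every real $x$ satisfies $\exp\{\operatorname{clip}(x,1)\}\le1+x+x^2$. By (1),

$$\mathbb E[\exp\{\pm\operatorname{clip}(\lambda Y,1)\}\mid A=1,X]\le\exp\{\pm\lambda\mu(X)+4\lambda r_i\}.$$

The outcomes are conditionally independent, so Chernoff's bound gives the conditional inequality

$$P\{|y_Q-\bar\mu_Q|>6r_i\}\le2\exp\{-N(Q)(2r_i)^2/B^2\}.$$

Thus $W>6r_i$ has conditional probability at most $2\Lambda_{\hat\jmath_i}(N,2r_i)\le2w_{i\hat\jmath_i}\le2w_{ij}$. When $W\le6r_i$, Lemma 2 gives $\|\hat f_i-\mu\|\le K_0r_i$. Add the two failure probabilities. ∎

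**Lemma 4 (Successive clipping).** Theorem 1(i) holds with $4K_0$ in place of $K$.

*Proof.* 1. Suppose that $\|\hat f_l-\mu\|\le K_0r_l$ for all $l\le i$. Initially, $\|g_0-\mu\|\le K_0r_0$. If $\|g_{l-1}-\mu\|\le K_0r_{l-1}$, then $\|\hat f_l-g_{l-1}\|\le3K_0r_l$, and so $g_l=\hat f_l$. By induction, $g_i=\hat f_i$.

The later increments total at most $3K_0r_i$, and the final clipping cannot increase the error. Hence $\|\hat\mu_w-\mu\|\le4K_0r_i$. Lemma 3 and a union bound prove the probability statement.

2. Put $Z=\|\hat\mu_w-\mu\|/(4K_0)$, so that $Z\le r_0$. Step 1 applies at every index $k\le i$. Since $r_{k-1}-r_k=r_k$,

$$\mathbb EZ\le r_i+\sum_{k=1}^ir_kP\{Z>r_k\}\le r_i+3\sum_{l=1}^iw_{lj_l}\sum_{k\ge l}r_k=r_i+6\sum_{l=1}^ir_lw_{lj_l}.\qquad∎$$

**Lemma 5 (A one-level criterion).** Use the budget (2). If some $j\ge0$ and $r>0$ satisfy

$$\max\{L2^{-j\beta},\tau_j\}\le r,\qquad\Lambda_j(n\nu,r)\le\frac{\tau_j^2}{3r^2},$$

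then $R_{\mathsf D}(\hat\mu_w;\beta,L)\le40K_0r$.

*Proof.* If $r>r_1$, the loss is at most $2B<4r$. Otherwise, take the largest $i$ with $r_i\ge r$. For $l\le i$, put $x=r_l^2/r^2\ge1$. Lemma 1(a) and $3^{x-1}\ge x$ give

$$\Lambda_j(n\nu,r_l)\le3^{1-x}\Lambda_j(n\nu,r)\le\tau_j^2/(3r_l^2)=w_{lj}.$$

Lemma 4, with every $j_l=j$, bounds the risk by $4K_0(r_i+4\tau_j^2/r_i)\le40K_0r$. ∎

### A.3 Prices under a global tail

Put

$$a=\frac1{\gamma-1},\qquad D=D_\gamma=d(1+a),\qquad c_1=\Big(\frac{c_f}{2C}\Big)^{1/d},\qquad u_0=4\Big(1+\frac LB\Big)\Big(\frac2{c_1}\Big)^{\bar\beta}.$$

The first step below is the argument of [CS, Lemma 3], with constants made uniform in $\gamma$.

**Lemma 6 (Price under a global tail).** Let Assumption 3 hold and let $t\ge\kappa_\gamma$. Put $h=\min\{1,t/n\}^{1/(2\beta+D)}$ and $r=u_0Bh^\beta$. If $r\le B/2$, then some $j\ge1$ satisfies

$$2^{-j}\ge h,\qquad(B+L)2^{-j\beta}\le r,\qquad\Lambda_j(n\nu,r)\le\exp(-u_0^2t/2).$$

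*Proof.* 1. Let $q_1\le q_2\le\cdots$ be the treated masses at a level $j$. Put $y=c_fk2^{-jd}/2$. The union of the $k$ lightest cells has $P_X$-mass at least $2y$. The set $\{e\le(y/C)^a\}$ has mass at most $y$. Therefore $kq_k\ge y(y/C)^a\ge(y/C)^{1+a}$, that is,

$$q_k\ge(c_12^{-j})^Dk^a.$$

2. The condition $r\le B/2$ implies $h<c_1/2$. Choose $j\ge1$ with $h/c_1\le2^{-j}<2h/c_1$. The first two assertions follow. Also, $2^{jd}\le h^{-d}\le n$ and $nh^{2\beta+D}=t$. With $z=u_0^2t\ge16\kappa_\gamma$, step 1 gives

$$\Lambda_j(n\nu,r)\le\sum_{k=1}^n\exp(-zk^a).$$

If $\kappa_\gamma=\gamma$, then $za\ge2$, and $k^a\ge1+a\log k$ bounds the sum by $2\mathrm e^{-z}$. If $\kappa_\gamma=\log(\mathrm en)$, use the bound $n\mathrm e^{-z}$. In both cases the result is at most $\mathrm e^{-z/2}$. ∎

## B Bounded testing experiment

### B.1 Bumps and mixtures

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ and compact support in $(-\frac12,\frac12)^d$. Put $K_\phi=2d\max_{|\alpha|\le m+1}\sup|\partial^\alpha\phi|$. A *bump* of height $b$, width $h\le1$ and center $x'$ is the restriction of $b\phi((\cdot-x')/h)$ to $\mathcal X$. It belongs to $\mathcal H^\beta(L)$ whenever

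$$b\le Lh^\beta/K_\phi.\tag{4}$$

The derivative bounds follow from $h^{\beta-|\alpha|}\le1$. The modulus bound follows by rescaling

$$|\partial^\alpha\phi(v)-\partial^\alpha\phi(v')|\le K_\phi\min\{1,|v-v'|_\infty\}\le K_\phi|v-v'|_\infty^{\beta-m_\beta}.$$

**Lemma 7 (Weighted mixture).** Let $f_1,\dots,f_k$ have disjoint supports and norms at most $B$. Let $z_v\ge nB^{-2}\int f_v^2\,d\nu$, and put $\Lambda=\sum_v\mathrm e^{-z_v}$. If a sample event $E$ satisfies $P_0(E)\le1/4$ and $P_{f_v}(E)\ge3/4$ for every $v$, then

$$\Lambda\le\tfrac{16}5P_0(E)\le\tfrac45.$$

*Proof.* The likelihood ratio of the observed sample under $P_{f_v}$ against $P_0$ is

$$G_v=\prod_{s\le n}\{1+A_sY_sf_v(X_s)/B^2\}.$$

Hence $\mathbb E_0G_vG_{v'}=(1+B^{-2}\int f_vf_{v'}\,d\nu)^n$. This equals $1$ for $v\ne v'$ and is at most $\mathrm e^{z_v}$ for $v=v'$. The mixture $G=\Lambda^{-1}\sum_v\mathrm e^{-z_v}G_v$ therefore has $\mathbb E_0G^2\le1+1/\Lambda$. By Cauchy–Schwarz,

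$$\tfrac9{16}\le(\mathbb E_0G\mathbf 1_E)^2\le P_0(E)(1+1/\Lambda)\le\tfrac14+P_0(E)/\Lambda.\qquad∎$$

### B.2 The radial design

For $x_0\in\mathcal X$, take $X$ uniform and

$$e(x)=\min\{1,2|x-x_0|_\infty\}^{da}.\tag{5}$$

For $t<1$, the set $\{e\le t\}$ has volume at most $t^{1/a}$, so Assumption 3 holds. Put $c_2=(1+2\bar\beta)^{-2}$, and fix $\eta>0$ with

$$\eta\le\frac{L}{4^{\bar\beta}BK_\phi},\qquad\eta^2\le\min\Big\{\frac{c_2}2,\ \frac1{40\,\mathrm e\,(\bar\beta+1)}\Big\}.$$

**Lemma 8 (Radial tests).**

(a) Use the design (5). Let $t\ge1$ and $b=\eta B\psi_{\beta,\gamma}(t)$. If $P\{|T(x_0)-\mu(x_0)|>b/4\}\le1/4$ throughout $\mathcal P^\pm_{\mathsf D}(\beta,L)$, then

$$P_0\{|T(x_0)-b|\le b/4\}\ge\tfrac5{16}\exp(-\eta^2t).$$

(b) For either loss and every $T$, some $P\in\mathcal P^\pm_{\beta,\gamma}$ satisfies

$$P\{\|T-\mu\|_*>\eta B\psi_{\beta,\gamma}(\kappa)/4\}>1/4.$$

*Proof.* Put $h=\min\{1,t/n\}^{1/(2\beta+D)}$, so that $b=\eta Bh^\beta\le B$. Bumps of height $b$ and width $h$ or $h/4$ satisfy (4).

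1. The bump of width $h$ at $x_0$ is supported on a set of treated mass at most $h^dh^{da}=h^D$. Lemma 7 applies with $k=1$, $z_1=\eta^2t$ and $E=\{|T(x_0)-b|\le b/4\}$. This proves (a). For $t=1$, its conclusion contradicts $P_0(E)\le1/4$, which proves (b) for pointwise loss.

2. For supremum loss, take $x_0=0$ and $t=\kappa_\gamma\le n$. Put

$$y=\min\{\gamma-1,\ d\log(1/h)\},\qquad k=\lfloor\mathrm e^y\rfloor.$$

We claim that $t\le4(\bar\beta+1)(1+y)$. This is immediate if $\gamma\le2$ or $y=\gamma-1$. Otherwise, $D<2d$. Since $t\le\log(\mathrm en)\le\sqrt{\mathrm en}$,

$$1+y\ge\frac{\log(\mathrm en/t)}{2\bar\beta+2}\ge\frac{\log(\mathrm en)}{4\bar\beta+4}\ge\frac t{4\bar\beta+4}.$$

3. We have $k\le h^{-d}$, $k^a\le\mathrm e$ and $1+y\le2+\log k$. The cube $[0,k^{1/d}h/2]^d$ contains $k$ disjoint open cubes of side $h/4$. Each has treated mass at most $h^Dk^a$. Place a bump of height $b$ in each of them. By step 2, we may take

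$$z_v=\mathrm e\,\eta^2t\le(2+\log k)/10.$$

Then $\Lambda\ge k^{9/10}\mathrm e^{-1/5}>4/5$. If (b) failed, the event $E=\{\|T\|>b/4\}$ would contradict Lemma 7. ∎

## C Proofs of the main results

**Proof of Theorem 1.** Set $c=\min\{1/16,\ 2^{-\bar\beta}/(4K_\phi)\}$ and $K=8K_0/c$.

1. *Sufficiency.* This follows from Lemma 4.

2. *Necessity.* The events are disjoint because $5r_{i+1}<3r_i$. Let $j=j(r_i)$. If $j=0$, the price is zero. Otherwise, $L2^{-j\beta}>2^{-\bar\beta}r_i$. By (4), each $Q\in\mathcal Q_j$ supports a bump in $\mathcal H^\beta(L)$ of height $4cr_i$.

Under each bump, the event defining $p_i$ has probability at least $3/4$. Under $P_0$, it has probability at most $1/4$. Lemma 7, with $z_Q=n\nu(Q)(4cr_i)^2/B^2$, gives

$$\Lambda_j(n\nu,4cr_i)\le\tfrac{16}5p_i\le\tfrac45.$$

Since $16c\le1$, Lemma 1(a) yields

$$\Lambda_j(n\nu,r_i)\le\Lambda_j(n\nu,4cr_i)^{16}\le\tfrac{16}5\big(\tfrac45\big)^{15}p_i\le p_i/3.$$

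3. *Comparison of tails.* Take $w_{ij}=p_i/3$ and fix $(\beta,L)$. Suppose that $t\ge0$ satisfies $P\{\|T-\mu\|>t\}\le1/4$ throughout the two-valued subclass. We show that every $P\in\mathcal P_{\mathsf D}(\beta,L)$ satisfies

$$P\{\|\hat\mu_w-\mu\|>Kt\}\le P_0\{\|T\|>t\}.\tag{6}$$

If $t>cr_1$, then $Kt>2B$ and the left side is zero. If $0<t\le cr_1$, take the largest $i$ with $cr_i\ge t$. Then $4K_0r_i<Kt$. Step 2 applies to every $l\le i$, so Lemma 4 with $j_l=j(r_l)$ bounds the left side by $\sum_{l\le i}p_l$. By disjointness, this sum is at most $P_0\{\|T\|>t\}$. The case $t=0$ follows by letting $t\downarrow0$.

4. *General losses.* Let $R$ be the supremum on the right of (iii), and assume that it is finite. By left-continuity, each nonempty set $\{H>y\}$ is a ray of the form $\{x>t_y\}$. For $y>4R$, Markov's inequality shows that (6) applies to $t_y$. Integrating over $y$ gives

$$\mathbb E_PH(\|\hat\mu_w-\mu\|/K)\le4R+\mathbb E_0H(\|T\|)\le5R.\qquad∎$$

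**Proof of Corollary 1.** 1. *Sufficiency.* If $\Pi_i>0$, then $r_i\ge\inf_\Theta\rho$. Hence either summability condition implies $\Pi_i\le1/3$, and $w_{ij}=\Pi_i$ is a budget.

If $\rho(\theta)>r_1$, the loss is below $4\rho(\theta)$. Otherwise, apply Lemma 4 with $j_l=j(r_l)$ and the largest $i$ such that $r_i\ge\rho(\theta)$. Under the first condition, the error is at most $8K_0\rho(\theta)$ with probability at least $1-\delta$. Under the second, its expectation is at most $16K_0\rho(\theta)$.

2. *Necessity.* Suppose that $T$ attains the targets $\rho/K$ in either sense. Since $K\ge4/c$, the hypothesis of Theorem 1(ii) holds whenever $\rho(\theta)\le r_i$. For expected loss, this uses Markov's inequality. Thus $3\Pi_i\le p_i$ for every $i$.

In the probability case, $\Pi_i>0$ implies $\sum_{l\le i}p_l\le P_0\{\|T\|>cr_i\}\le\delta$. Hence $3\sum_i\Pi_i\le\delta$. In the expectation case,

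$$3\sum_ir_i\Pi_i\le\sum_ir_ip_i\le\mathbb E_0\|T\|/(3c)\le\inf_\Theta\rho.\qquad∎$$

**Proof of Theorem 2.** Let $R^*$ be the minimax risk at the anchor, and put $R=R_{\mathsf D}(T;\beta,L)$. Prices exceed $1/3$ for small $r$, so Theorem 1(ii) shows that $R$ and $R^*$ are positive.

1. *The competitor's price.* If $4R>cr_1$, the loss bound $2B$ proves the claim. Otherwise, take the largest $i$ with $cr_i\ge4R$. Put

$$r=r_i<8R/c,\qquad j=j(r),\qquad\lambda=\Lambda_j(n\nu,r),\qquad\xi=r/\tau_j.$$

Since $\tau_j\le L2^{-j\beta}\le r$, we have $\xi\ge1$. Markov's inequality, Theorem 1(ii) and $\mathbb E_0\|T\|\le MR^*$ give

$$\lambda\le p_i/3\le\min\{1/3,\ MR^*/(cr)\}.$$

2. *A bound at the anchor.* Let

$$k=\Big\lfloor\frac{\log_2\xi}{\bar\beta+1/2}\Big\rfloor,\qquad j'=\max\{j-k,0\},\qquad r'=2^{-k/2}r.$$

Lemma 1(b) gives $\Lambda_{j'}(n\nu,r')\le1/3$. Moreover, $L_02^{-j'\beta_0}\le2^{k\bar\beta}r/\xi\le r'$. Apply Lemma 5 to the anchor ball, with the constant sequence $r'$ in (2). It gives

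$$R^*\le40K_0r'\le60K_0\,r\,\xi^{-1/(2\bar\beta+1)}.$$

With $M'=60K_0M/c$, we obtain $\lambda\le\min\{1/3,\ M'\xi^{-1/(2\bar\beta+1)}\}$.

3. *The anchored estimator.* Put $q=4\bar\beta+2$. Choose $u\ge\sqrt q$, depending only on $d,\bar\beta,M$, such that $3^{q-u^2}(M')^q\le1/(3u^2)$. By Lemma 1(a),

$$\Lambda_j(n\nu,ur)\le\lambda^{u^2-q}\lambda^q\le\frac1{3u^2\xi^2}=\frac{\tau_j^2}{3(ur)^2}.$$

Lemma 5 gives $R_{\mathsf D}(\hat\mu;\beta,L)\le40K_0ur\le(320K_0u/c)R$. For the last assertion, take $M=2$ and $(\beta,L)=(\beta_0,L_0)$. ∎

The remaining proofs use two elementary bounds. For $x\ge1$ and $\beta\le\beta_0\le\bar\beta$,

$$\psi_{\beta,\gamma}(xt)\le\min\{\sqrt x,\ x^{\bar\beta/D}\}\,\psi_{\beta,\gamma}(t),\tag{7}$$

$$\frac{\beta_0}{2\beta_0+D}-\frac\beta{2\beta+D}=\frac{D(\beta_0-\beta)}{(2\beta_0+D)(2\beta+D)}\ge\frac{c_2(\beta_0-\beta)}D.\tag{8}$$

If $x\le2D$, the factor in (7) is at most $\mathrm e^{\bar\beta}$, because $2D\le\mathrm e^D$.

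**Proof of Theorem 3.** 1. *Upper bound.* Put $t=\kappa_\gamma+(\beta_0-\beta)\log n$, and take $h,r$ from Lemma 6. If $r>B/2$, the loss is below $4r$. Otherwise, take $j$ from that lemma. Then $\max\{L2^{-j\beta},\tau_j\}\le r$. Since $2^{-j}\ge h\ge1/n$,

$$\frac{\tau_j^2}{3r^2}\ge\frac{h^{2(\beta_0-\beta)}}{3u_0^2}\ge\frac{\mathrm e^{-2t}}{3u_0^2}\ge\exp(-u_0^2t/2)\ge\Lambda_j(n\nu,r).$$

The third inequality uses $t\ge1$ and $u_0\ge4$. Lemma 5 bounds the risk by $40K_0u_0B\psi_{\beta,\gamma}(t)$.

2. *Minimax lower bound.* Lemma 8(b) gives (ii) with $c'=\eta B/16$.

3. *Cost of adaptation.* Put $v=(\beta_0-\beta)(\log n)/D$. Choose $v_0\ge1$ such that

$$\tfrac{15}{64}\eta B\exp(-\eta^2x)>M\sqrt x\exp(-c_2x)\qquad(x\ge v_0).$$

This is possible because $\eta^2\le c_2/2$.

Suppose that $v\ge v_0\kappa$, and set $b=\eta B\psi_{\beta,\gamma}(v)$. Use the design (5), with any $x_0$ in the case of supremum loss. If the worst-case risk were at most $b/16$, Markov's inequality and Lemma 8(a) would give

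$$\mathbb E_0\|T\|_*\ge\tfrac{15}{64}\eta B\exp(-\eta^2v)\,\psi_{\beta,\gamma}(v).$$

On the other hand, the hypothesis, (8) and $1\le\kappa\le v$ give

$$\mathbb E_0\|T\|_*\le M\sqrt\kappa\,n^{-\beta_0/(2\beta_0+D)}\le M\sqrt v\exp(-c_2v)\,\psi_{\beta,\gamma}(v).$$

These bounds contradict the choice of $v_0$. The risk therefore exceeds $b/16$.

If $v<v_0\kappa$, use step 2 and (7) instead. In either case, the risk is at least a constant times $\psi_{\beta,\gamma}(\max\{\kappa,v\})$. Finally, $\kappa+Dv\le2D\max\{\kappa,v\}$, so (7) proves (iii). ∎

**Proof of Theorem 4.** 1. *Upper bound.* Apply Lemma 6 with $t=\kappa_\gamma+t_\delta$. If $r>B/2$, the loss is below $4r$. Otherwise, take the largest $i$ with $r_i\ge r$. Since $r\ge Bn^{-1/2}$, we have $i\le\log(\mathrm en)$. For $l\le i$,

$$\Lambda_j(n\nu,r_l)\le\mathrm e^{-8t}\le\delta/\{3\log(\mathrm en)\}.$$

By Lemma 4, the error exceeds $8K_0r$ with probability at most $\delta$.

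2. *Reduction for the lower bound.* Let $t$ be the largest of $\kappa$, $\log(1/\delta)$ and $\log\log(\mathrm en)$. Since $\kappa+t_\delta\le3t$, it suffices by (7) to prove the claim with $\psi_{\beta,\gamma}(t)$. If $t=\kappa$, this follows from Lemma 8(b).

3. *The confidence term.* Let $t=\log(1/\delta)$. Fix $\beta$ and put $b=\eta B\psi_{\beta,\gamma}(t)$. If errors above $b/4$ had probability at most $\delta$ throughout $\mathcal P^\pm_{\beta,\gamma}$, Lemma 8(a) would give

$$\delta\ge P_0\{|T(x_0)-b|\le b/4\}\ge\tfrac5{16}\delta^{\eta^2}.$$

This is false for $\delta\le1/4$ and $\eta^2\le1/10$.

4. *The iterated logarithm.* Let $t=\log\log(\mathrm en)$, and let $t_0$ be a constant to be chosen. If $t\le\max\{t_0,D\}$, then (7) and Lemma 8(b) prove the claim. Otherwise, (8) gives

$$\log\frac{\psi_{\underline\beta,\gamma}(t)}{\psi_{\bar\beta,\gamma}(t)}\ge F(t):=\frac{c_2(\bar\beta-\underline\beta)(\mathrm e^t-1-\log t)}t.$$

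By continuity, $[\underline\beta,\bar\beta]$ contains at least $F(t)$ values of $\beta$ whose heights $b=\eta B\psi_{\beta,\gamma}(t)$ decrease by successive factors of two. The corresponding events $\{|T(x_0)-b|\le b/4\}$ are disjoint.

If each of these classes had error probability at most $\delta$ at its threshold $b/4$, summing Lemma 8(a) would give

$$1\ge\tfrac5{16}F(t)\exp(-\eta^2t).$$

Because $\eta^2<1$, this fails for all $t>t_0$ once $t_0$ is large enough. ∎
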